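\documentclass[10pt,twocolumn]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dimension Bounds for Approximate Non-demolition Variables of Quantum Finite-level Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum non-demolition (QND) variables displayed by the structural decomposition of a two-level system are constants of motion, whereas those of quantum linear systems can move. We ask how well $n$ levels can approximate a moving QND variable. For an observable $F$ of an input-output model with identity scattering, let $\delta$ and $\eps$ be the suprema over all times of the operator norms of $F(t)-F(0)$ and $[F(s),F(t)]$. If the Hamiltonian is constant and the coupling operators are Hermitian, then $\delta^2\le Cn\eps$, and a precessing spin is optimal up to the absolute constant $C$. For a piecewise constant Hamiltonian and arbitrary constant coupling operators, $\delta^2\le18\pi n^2\eps$. The exponent 2 cannot be lowered: a nested Tower of Hanoi construction gives closed systems with time-dependent Hamiltonians for which $\delta^2/\eps=n^{2-o(1)}$. Among closed systems, coherent control therefore gives an almost quadratic saving in the number of levels.
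\end{abstract}

\section{Introduction}\label{sec:intro}

Measurement back-action limits the precision with which a quantum system can be monitored. A standard remedy is to measure a quantum non-demolition (QND) variable, that is, an observable whose Heisenberg-picture versions at different times commute \cite{BVT80}. In quantum linear systems such variables appear in the Kalman canonical form \cite{ZGPG18}, and they may have non-trivial dynamics, for example that of a classical oscillator \cite{TC12}. Zhang and Petersen \cite{ZP19} carried the structural decomposition over to two-level systems. The QND variables which it displays satisfy $F(t)\equiv F(0)$; see \cite[Remarks 4.2 and 5.1]{ZP19}. Gu, Zhang and Petersen \cite{GZP26} have recently extended the structural analysis to $n$ levels and given conditions for the existence of exact QND variables. For closed systems, Peres \cite{P89} had shown that a continuous-time QND variable with discrete spectrum is static, so finitely many levels can at best approximate a moving one. Boulebnane, Woods and Renes \cite{BWR19} asked how fast such approximations improve with the dimension. They found power laws for the estimation error of one model, the quasi-ideal clock, and argued that spins and truncated oscillators should behave similarly. We know of no earlier bound that covers all $n$-level systems.

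In this paper, we study this question for the $n$-level version of the model in \cite{ZP19}, which has identity scattering, and we measure errors in the operator norm. Let $\delta$ be the largest displacement of an observable and $\eps$ the largest norm of its unequal-time commutators; see Definition \ref{def:main}. As in \cite{ZP19}, Hermitian coupling is treated first. If moreover the Hamiltonian is constant, Theorem \ref{thm:special} gives $\delta^2\le Cn\eps$, and a spin attains this order. For a piecewise constant Hamiltonian and arbitrary coupling, Theorem \ref{thm:general} gives $\delta^2\le18\pi n^2\eps$, together with driven closed systems which attain this up to a factor $n^{o(1)}$. Thus the number of levels needed for a unit displacement is of order $1/\eps$ in the first class and is $(1/\eps)^{1/2+o(1)}$ in the second. For the intermediate class, with a constant Hamiltonian and non-Hermitian coupling, we only know that the answer lies between these two.

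Several known ideas enter the proofs. The linear bound combines a multi-scale estimate for transitions between energy levels with De Giorgi's level-set iteration \cite{DG57}. The quadratic bound groups eigenvalues into clusters, as Pearcy and Shields \cite{PS79} did for almost commuting matrices. The construction nests the Tower of Hanoi recursion inside itself, and it undoes auxiliary moves in the manner of Bennett's reversible pebbling \cite{B89}.

Section \ref{sec:pre} contains two commutator estimates, and Section \ref{sec:setup} describes the model. The linear bound is the subject of Section \ref{sec:special}. The quadratic bound and the matching construction are in Section \ref{sec:general}. Section \ref{sec:example} gives examples, and Section \ref{sec:con} states what remains open.

{\it Notation.} We write $\imath=\sqrt{-1}$, and $X^\ast$ for the adjoint of $X$. The operator norm is $\|X\|$ and the Hilbert--Schmidt norm is $\|X\|_2$. A finite set $S$ has $|S|$ elements. An absolute constant is one that depends on no parameter.

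\section{Two commutator estimates}\label{sec:pre}

Let $\Lambda(x)\triangleq\max(1-|x|,0)$. This is the characteristic function of Fej\'er's probability distribution. Hence every function $\Lambda(\alpha x+\beta)$ has the form $\int e^{\imath tx}d\nu(t)$, with $\nu$ of total variation 1. The first lemma is a standard consequence.

\begin{lemma}\label{lem:ramp}
Given $\theta\in\mathbb{R}$ and $a>0$, there is a non-decreasing function $f$, equal to $0$ on $(-\infty,\theta]$ and to $a$ on $[\theta+a,\infty)$, such that
\[
\|[f(F),Y]\|\le2\|[F,Y]\|
\]
for all matrices $F=F^\ast$ and $Y$.
\end{lemma}

\textbf{Proof.} Take $f'(x)=2\Lambda(2(x-\theta)/a-1)=\int e^{\imath tx}d\nu(t)$, where $\nu$ has total variation 2. In an eigenbasis of $F$ one checks that $[f(F),Y]$ equals
\[
\int\!\!\int_0^1e^{\imath tuF}[F,Y]e^{\imath t(1-u)F}\,du\,d\nu(t).\quad\blacksquare
\]

The second lemma uses Bohr's inequality \cite{B35}: if $\varphi(s)$ is a finite sum of terms $c_ke^{\imath\omega_ks}$ with real $\omega_k$ and $|\omega_k|\ge\gamma>0$, then $\sup|\varphi|\le\frac{\pi}{2\gamma}\sup|\varphi'|$.

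\begin{lemma}\label{lem:gap}
Let $F(t)$, $t\ge0$, be a norm-continuous path of self-adjoint operators on a Hilbert space. Suppose that they all have the same spectrum, with at most $n$ points, and that $\|[F(0),F(t)]\|\le\eps$ for all $t$. Then $\|F(t)-F(0)\|\le n\sqrt{2\pi\eps}$.
\end{lemma}

\textbf{Proof.} Write $F=F(0)$ and fix $\gamma>\sqrt{2\pi\eps}$. Cut the spectrum at all gaps of length at least $\gamma$. Each resulting cluster spans an interval $I_c$ of length at most $(n-1)\gamma$. Let $P_c$ be the corresponding spectral projections of $F$, and put $\Phi(Y)=\sum_cP_cYP_c$ and $X=F(t)-\Phi(F(t))$. Then
\[
[F,X]=[F,F(t)]-\Phi([F,F(t)])
\]
has norm at most $2\eps$. Bohr's inequality, applied to the matrix elements of $e^{\imath sF}Xe^{-\imath sF}$, gives $\|X\|\le\pi\eps/\gamma<\gamma/2$.

The spectrum of $\Phi(F(t))$ therefore lies in the union of the open $\gamma/2$-neighborhoods of the $I_c$, which are disjoint. By continuity in $t$, the spectrum of the block with index $c$ stays in the neighborhood of $I_c$. Hence $\|\Phi(F(t))-F\|\le(n-1)\gamma+\gamma/2$, and $\|F(t)-F\|\le n\gamma$. $\blacksquare$

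\section{An input-output model of $n$-level systems}\label{sec:setup}

Consider a system on $\mathbb{C}^n$, $n\ge2$, with Hamiltonian $H(t)$ and finitely many constant coupling operators $L_k$. We assume throughout that $H(t)$ is piecewise constant, with finitely many jumps in each bounded interval. Let $A_k(t)$ be the annihilation processes of the input fields. The joint evolution is the strongly continuous unitary solution \cite{HP84} of
\begin{align}
dU=\Big\{&\sum_k\big(L_k\,dA_k^\ast-L_k^\ast\,dA_k\big)\nonumber\\
&-\Big(\imath H+\frac12\sum_kL_k^\ast L_k\Big)dt\Big\}U,\label{eq:U}
\end{align}
with $U(0)=I$. The system is closed if all $L_k$ vanish. A Hermitian matrix $F$, identified with $F\otimes I$, evolves as $F(t)=U(t)^\ast FU(t)$. For $n=2$, one field and constant $H$, the resulting equations for the Pauli matrices form the bilinear model of \cite{ZP19}.

\begin{definition}\label{def:main}
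The displacement and the QND defect of $F$ are
\begin{align*}
\delta&\triangleq\sup_{t\ge0}\|F(t)-F\|,\\
\eps&\triangleq\sup_{s,t\ge0}\|[F(s),F(t)]\|,
\end{align*}
with norms taken on the joint space of the system and the fields.
\end{definition}

Thus $F$ is a QND variable when $\eps=0$ and a constant of motion when $\delta=0$. The ratio $\delta^2/\eps$ is unchanged when $F$ is shifted or rescaled.

\begin{remark}
A meter coupled to $F$ at time $s$ acts back on the system by a kick $e^{-\imath\alpha F}$, where $\alpha$ is the meter's momentum. For $t>s$ the kick changes $F(t)$ by at most $|\alpha|\eps$ in norm, and $\eps$ is the least constant with this property. So the defect measures back-action in the worst case over states of the system and the fields. Particular states may do better.
\end{remark}

\section{A special case: $H$ is constant and the coupling is Hermitian}\label{sec:special}

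The result for this case is Theorem \ref{thm:special}. It rests on two lemmas. The first treats transitions between energy levels as a flow which is nearly conserved at each frequency scale. Its bound does not depend on how many scales occur.

\begin{lemma}\label{lem:flow}
Let $E_1,\dots,E_n\in\mathbb{R}$ and $w_{jl}=w_{lj}\ge0$ satisfy
\begin{equation}\label{eq:sine}
\Big|\sum_lw_{jl}\sin((E_l-E_j)t)\Big|\le q_j
\end{equation}
for all $j$ and all real $t$, and put $q=\sum_jq_j$. Let $\mathcal{K}\subset\mathbb{R}$ be finite. Call a pair $(j,l)$ with $E_j<E_l$ a transition, and call it uncut if $[E_j,E_l]$ misses $\mathcal{K}$. Let $W$ and $W_0$ be the sums of $w_{jl}$ over all transitions and over the uncut ones. Then
\[
W\le3W_0+3090\,|\mathcal{K}|\,q.
\]
\end{lemma}

\textbf{Proof.} The function $\chi(x)=\Lambda(2x-2)+\frac12\Lambda(2x-3)$ rises linearly from 0 to 1 on $[\frac12,1]$ and falls linearly to 0 on $[1,2]$. Let $s$ range over the integer powers of 2. Then $\sum_s\chi(x/s)=1$ for $x>0$. Give the transition $(j,l)$ the weight $w_{jl}\chi((E_l-E_j)/s)$ at scale $s$. Only transitions of length in $(s/2,2s)$ have positive weight at that scale.

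Let $O_s(j)$ and $I_s(j)$ be the total weights at scale $s$ of the transitions that start and end at $j$. We have $\chi(x)-\chi(-x)=\int\sin(tx)\,d\nu(t)$ with $\nu$ of total variation at most 3. So Eq. \eqref{eq:sine} yields
\begin{equation}\label{eq:div}
|O_s(j)-I_s(j)|\le3q_j.
\end{equation}
Summing over all $j$ with $E_j<x$ shows that the transitions with $E_j<x<E_l$ have total weight at most $3q$ at each scale.

For $x\in\frac s2\mathbb{Z}$, call $(s,x)$ crowded if the part of $\mathcal{K}$ in the window $[x-4s,x+4s]$ has diameter at least $s/4$. Such a window contains gaps between consecutive points of $\mathcal{K}$ of total length at least $s/4$. A gap of length $g$ lies in at most 16 windows of scale $s$, and in none if $s<g/8$. The number of crowded pairs is thus at most
\[
\sum_{\text{gaps}}\ \sum_{s\ge g/8}16\cdot\frac{4g}{s}\le1024\,|\mathcal{K}|.
\]
The transitions which pass over a crowded point of their scale therefore contribute at most $3072|\mathcal{K}|q$ to $W$. The uncut transitions contribute $W_0$.

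Take any other transition $(j,l)$ with positive weight at scale $s$. Then $[E_j,E_l]$ contains a point $c\in\mathcal{K}$, and its interior contains a point $x\in\frac s2\mathbb{Z}$, with $(s,x)$ not crowded. One of $E_l-c$ and $c-E_j$ lies in $(s/4,2s)$. Suppose that $E_l-c$ does. The window at $x$ contains both $c$ and $[E_l,E_l+2s]$, so the latter interval misses $\mathcal{K}$. Hence all transitions counted in $O_s(l)$ are uncut. For each $l$, at most $3|\mathcal{K}|$ scales $s$ arise in this way. Summing Eq. \eqref{eq:div} over the pairs $(l,s)$ that arise gives
\[
\sum I_s(l)\le W_0+9|\mathcal{K}|q.
\]
The case of $c-E_j$ is symmetric and contributes at most the same amount. Adding the four contributions proves the lemma. $\blacksquare$

\begin{lemma}\label{lem:level}
Let $F\ne0$ and $H$ be Hermitian $n\times n$ matrices, with $QFQ=0$ for every eigenprojection $Q$ of $H$. Suppose that $\|[F,e^{\imath Ht}Fe^{-\imath Ht}]\|\le\eps$ for all real $t$. Let $r(\theta)$ be the number of eigenvalues of $F$ above $\theta$, counted with multiplicity. Then, for $\theta\ge\|F\|/2$ and $a>0$,
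\[
a^2r(\theta+a)\le C_0\,\eps\sqrt n\,r(\theta)^{3/2},
\]
where $C_0=3\cdot10^6$.
\end{lemma}

\textbf{Proof.} Let $\Pi$ be the spectral projection of $F$ for $(\theta,\infty)$, and let $r=r(\theta)$. With $f$ from Lemma \ref{lem:ramp}, put $G=f(F)$. Then $G=\Pi G\Pi$ and $\|G\|_2^2\ge a^2r(\theta+a)$. Choose an orthonormal basis with $He_j=E_je_j$, and set
\[
w_{jl}=|\langle e_j,Ge_l\rangle|^2,\quad p_j=\|\Pi e_j\|^2.
\]
Note that $\sum_jp_j=r$.

Let $Y=[G,e^{\imath Ht}Ge^{-\imath Ht}]$. Two applications of Lemma \ref{lem:ramp} give $\|Y\|\le4\eps$. Since $(I-\Pi)Y(I-\Pi)=0$, we have $|\langle e_j,Ye_j\rangle|\le8\eps\sqrt{p_j}$. Also
\[
\langle e_j,Ye_j\rangle=2\imath\sum_lw_{jl}\sin((E_l-E_j)t).
\]
So Eq. \eqref{eq:sine} holds with $q_j=4\eps\sqrt{p_j}$, and $q\le4\eps\sqrt{nr}$.

For any projections $Q$ that sum to $I$,
\begin{equation}\label{eq:pinch}
\sum_Q\|QGQ\|_2^2\le\max_Q\|Q\Pi Q\|\;\|G\|_2^2,
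\end{equation}
because $\|QGQ\|_2\le\|Q\Pi\|\,\|GQ\|_2$. We use this twice.

First let $Q$ run over the eigenprojections of $H$. From $\Pi\le(F+\|F\|I)/(\theta+\|F\|)$ and $QFQ=0$ we get $\|Q\Pi Q\|\le2/3$. The left side of Eq. \eqref{eq:pinch} is $\|G\|_2^2-2W$. Hence $W\ge\|G\|_2^2/6$.

Next place the mass $p_j$ at $E_j$. Let $\mathcal{K}$ consist of the points where the cumulative mass first reaches or exceeds each of $\frac1{18},\frac2{18},\dots$. Then $|\mathcal{K}|\le18r$, and each component of $\mathbb{R}\setminus\mathcal{K}$ has mass at most $\frac1{18}$. The spectral projection $Q$ of $H$ for such a component satisfies $\|Q\Pi Q\|\le\mathrm{Tr}(Q\Pi)\le\frac1{18}$. Eq. \eqref{eq:pinch} remains valid for this mutually orthogonal family, and gives $W_0\le\|G\|_2^2/36$.

Lemma \ref{lem:flow} now shows that
\[
\tfrac1{12}\|G\|_2^2\le3090\cdot18r\cdot4\eps\sqrt{nr},
\]
which implies the assertion. $\blacksquare$

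\begin{theorem}\label{thm:special}
There is an absolute constant $C$ such that, if $H$ is constant and $L_k=L_k^\ast$ for all $k$, every observable of the $n$-level system \eqref{eq:U} satisfies
\[
\delta^2\le Cn\eps.
\]
For each $n\ge2$, some closed system with constant $H$ has an observable with $\delta^2=2(n-1)\eps>0$.
\end{theorem}

The inequality is derived in {\bf Appendix A} by iterating Lemma \ref{lem:level}. The example is Scenario 1 of Section \ref{sec:example}.

\begin{remark}
The constant $C$ is independent of the size of $H$ and of its level spacings; we have not tried to make it small. The proof uses the commutator bound on the whole time axis, and no claim is made for a finite horizon.
\end{remark}

\section{The general case}\label{sec:general}

We now allow a time-dependent Hamiltonian and arbitrary coupling operators. Three lemmas prepare Theorem \ref{thm:general}. The first is needed for its upper bound, because $F(t)$ need not be norm-continuous.

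Let $\mathcal{G}_0$ be the closure of the group generated by the matrices $e^{\imath\alpha K}$, where $\alpha\in\mathbb{R}$ and $K$ is one of $L_k+L_k^\ast$ and $\imath(L_k-L_k^\ast)$. It is a compact connected Lie group.

\begin{lemma}\label{lem:pulse}
For all $g_1,g_2\in\mathcal{G}_0$ and $t\ge0$,
\[
\|[g_1Fg_1^\ast,\;U(t)^\ast g_2^\ast Fg_2U(t)]\|\le\eps.
\]
\end{lemma}

\textbf{Proof.} Conjugating $U$ by a Weyl operator of the fields adds a term $\sum_Ku_K(t)K$ to $H$ and leaves the $L_k$ unchanged \cite{HP84,GJ09}. The $u_K$ can be any real step functions of compact support. Weyl operators commute with $F$, so the new propagator $U_u$ still satisfies $\|[F,U_u(t)^\ast FU_u(t)]\|\le\eps$.

Let $t>0$, and let $g_1,g_2$ be finite products of generators. Choose $u$, supported in $[0,\tau]\cup[t-\tau,t]$, so that the added term alone would produce $g_1$ on the first interval and $g_2$ on the second. On either interval, pass to the interaction picture of the added term. The propagator then solves an equation of the form \eqref{eq:U} whose coefficients are bounded uniformly in $\tau$. Its matrix elements between exponential vectors tend to those of $I$ as $\tau\to0$. Being unitary, it tends to $I$ strongly.

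Hence $U_u(t)\to g_2U(t)g_1$ strongly, and the adjoints converge as well. Norm bounds pass to strong limits, which gives the inequality. General $g_1,g_2$ and the case $t=0$ follow by further limits. $\blacksquare$

For the construction, we think of the eigenvalues of $F$ as heights carried by the vertices of a graph. Exchanging two heights that differ by 1 creates only small commutators, provided that the two vertices have similar heights at \emph{all} times. The task is to move some height a long way under this constraint, using few vertices.

Fix an integer $\lambda\ge2$. The intervals $[k\lambda,(k+1)\lambda]$, $k\in\mathbb{Z}$, are called blocks. Put
\[
\Delta=35,\quad R=6\Delta+1,\quad B=R+2\Delta.
\]
Consider a finite simple graph of maximum degree at most $\Delta$. A \emph{position of range $m$} consists of a height $h(v)\in\{0,\dots,m\}$ for each vertex $v$, and of markers $\mu_0,\dots,\mu_{m-1}$, where $\mu_j$ sits on a vertex of height $j$. Two kinds of moves are allowed.
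\begin{description}
\item[(M1)] The marker $\mu_j$ passes to a neighboring vertex of height $j$.
\item[(M2)] Two unmarked neighbors of the vertex carrying $\mu_j$, of heights $j$ and $j+1$, exchange their heights.
\end{description}
Let $b_j$ be the number of edges between $\{h\le j\}$ and $\{h>j\}$. Along a sequence of moves, let $z_j$ be $b_j$ minus its initial value.

\begin{definition}
A schedule of range $m$ is a finite sequence of positions of range $m$, linked by moves, such that:
\begin{description}
\item[(S1)] in every position, the heights at the two ends of each edge lie in a common block;
\item[(S2)] in every position, $|z_j|\le B$ for all $j$;
\item[(S3)] some vertex has height $0$ in the first position and height $m$ in the last.
\end{description}
\end{definition}

The markers and condition (S2) are there to make an induction possible.

\begin{lemma}\label{lem:realize}
A schedule of range $m$ on $N$ vertices yields a closed $N$-level system, with piecewise constant Hamiltonian, and an observable with $\delta\ge m$ and $\eps\le3\lambda$.
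\end{lemma}

\textbf{Proof.} Index an orthonormal basis by the vertices. Let $D_k$ be the diagonal matrix of heights after $k$ moves of type (M2), and let $F=D_0$. If the $k$th such move involves $v$ and $v'$, let $V_k(\tau)$ be the rotation by the angle $\pi\tau/2$ in the plane of $e_v$ and $e_{v'}$. For $0\le\tau\le1$ set
\[
U(k-1+\tau)=V_1(1)\cdots V_{k-1}(1)V_k(\tau),
\]
and keep $U$ constant after the last move. Then $H=\imath\dot UU^\ast$ is piecewise constant, and $F(k)=D_k$. By (S3), $\delta\ge m$.

At every time, $F(t)=D(t)+X(t)$. Here $D(t)$ is a convex combination of the $D_k$, and $X(t)$ has only the entries $(v,v')$ and $(v',v)$ of the current move, of modulus at most $\frac12$. The vertices $v$ and $v'$ have a common neighbor. By (S1), their entries in $D(s)$ differ by at most $2\lambda$ for every $s$. Thus $\|[D(s),X(t)]\|\le\lambda$ for all $s,t$, and $\eps\le2\lambda+\frac12$. $\blacksquare$

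\begin{lemma}\label{lem:refine}
There is an absolute constant $c\ge1$ with the following property. If there is a schedule of range $m$ on $N$ vertices, then there is one of range $\lambda m$ on at most $c\lambda N$ vertices.
\end{lemma}

The new schedule is constructed in {\bf Appendix B}. What matters is that $c$ does not depend on $\lambda$.

\begin{theorem}\label{thm:general}
Let $n\ge2$.
\begin{description}
\item[(i)] For every piecewise constant $H$ and all coupling operators $L_k$, every observable of the $n$-level system \eqref{eq:U} satisfies
\[
\delta^2\le18\pi n^2\eps.
\]
\item[(ii)] Some closed $n$-level system with piecewise constant $H$ has an observable with $\delta>0$ and
\[
\delta^2\ge n^2e^{-C'\sqrt{\ln n}}\,\eps,
\]
where $C'$ is an absolute constant.
\end{description}
\end{theorem}

\textbf{Proof.} (i) Let $\bar F$ be the average of $g^\ast Fg$ over the Haar measure of $\mathcal{G}_0$. By Lemma \ref{lem:pulse} with $t=0$, Lemma \ref{lem:gap} applies to $g^\ast Fg$ along any path in $\mathcal{G}_0$ that starts at $I$. Hence $\|F-\bar F\|\le n\sqrt{2\pi\eps}$.

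Averaging over $g_1$ and $g_2$ in Lemma \ref{lem:pulse} gives $\|[\bar F,\bar F(t)]\|\le\eps$. As $\bar F$ commutes with all $L_k$ and $L_k^\ast$, the quantum It\^o formula reduces to $d\bar F(t)=U^\ast\imath[H,\bar F]U\,dt$. So $\bar F(t)$ is norm-continuous, and Lemma \ref{lem:gap} gives $\|\bar F(t)-\bar F\|\le n\sqrt{2\pi\eps}$. By the triangle inequality, $\delta\le3n\sqrt{2\pi\eps}$.

(ii) Take a path on three vertices with heights $0,0,1$ and with $\mu_0$ in the middle. One move (M2) gives a schedule of range 1. Applying Lemma \ref{lem:refine} $d$ times and then Lemma \ref{lem:realize}, we obtain an $N$-level system with
\begin{equation}\label{eq:family}
N\le3(c\lambda)^d,\quad\delta\ge\lambda^d,\quad\eps\le3\lambda.
\end{equation}
Adding levels on which $F$ and $H$ vanish changes neither $\delta$ nor $\eps$. For large $n$ choose $d=\lfloor\sqrt{\ln n}\rfloor$ and $\lambda=\lfloor(n/3)^{1/d}/c\rfloor\ge2$. Then $N\le n$, and
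\[
\frac{\lambda^{2d}}{3\lambda}\ge\frac{(n/3)^2}{3(2c)^{2d}n^{1/d}}\ge n^2e^{-C'\sqrt{\ln n}}.
\]
After enlarging $C'$, the spin in Section \ref{sec:example} covers the remaining values of $n$. $\blacksquare$

\begin{remark}
Some consequences deserve mention.
\begin{enumerate}
\item Setting $\eps=0$ in (i) shows that every QND variable of the system \eqref{eq:U} is a constant of motion. What is seen in \cite{ZP19} for two levels thus holds for all $n$, even under coherent control.
\item A moving QND variable cannot be approximated with a defect that is exponentially small in $n$. This settles the operator-norm version of the question in \cite{BWR19} for the model \eqref{eq:U}. It does not bound the state-dependent estimation errors considered there.
\item The systems in (ii) are closed, so it is time dependence alone that breaks the bound of Theorem \ref{thm:special}. The construction saves levels but uses very many pulses.
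\end{enumerate}
\end{remark}

\section{Examples}\label{sec:example}

{\bf Scenario 1.} Let $J_1,J_2,J_3$ be the spin operators on $\mathbb{C}^n$, each of norm $(n-1)/2$. Take $H=J_3$, $F=J_1$ and no coupling. Then $F(t)=J_1\cos t-J_2\sin t$, and
\[
[F(s),F(t)]=\imath\sin(s-t)J_3.
\]
So $\delta=n-1$ and $\eps=(n-1)/2$. Hence $\delta^2=2(n-1)\eps$, as stated in Theorem \ref{thm:special}.

{\bf Scenario 2.} Keep $d$ fixed in Eq. \eqref{eq:family} and let $\lambda$ grow. Then $\delta^2/\eps$ is at least of order $n^{2-1/d}$. One refinement matches the order of the spin, and two refinements already give $n^{3/2}$.

{\bf Scenario 3.} Identity scattering cannot be dropped. Take a two-level system with $H=L=0$ whose scattering operator is the Pauli matrix $\sigma_1$. Then $\sigma_3(t)=(-1)^{N(t)}\sigma_3$, where $N(t)$ counts the input photons up to time $t$. Here $\eps=0$ and $\delta=2$.

\section{Conclusion}\label{sec:con}

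We have measured how far additional levels can relax the constancy of the QND variables found in two-level systems. With identity scattering, the largest value of $\delta^2/\eps$ is of order $n$ for constant Hamiltonians and Hermitian coupling, and it is $n^{2-o(1)}$ when time-dependent Hamiltonians are allowed. We do not know whether the loss $e^{C'\sqrt{\ln n}}$ is necessary. The exact order for a constant Hamiltonian with non-Hermitian coupling is also open.

\bigskip
\noindent{\bf Appendix A.}

{\bf Proof of Theorem \ref{thm:special}.} First consider a closed system, and let $\eps>0$ be any upper bound for its defect. The bound then holds for all real $s,t$. Let $F_0=\sum_QQFQ$, summed over the eigenprojections of $H$. This is the time average of $F(t)$, so $\|[F_0,F(t)]\|\le\eps$. Hence $F_1=F-F_0$ has defect at most $3\eps$, and $\delta\le2\rho$ with $\rho=\|F_1\|$. We may assume that $\rho>0$ and, after a change of sign, that $\rho$ is an eigenvalue of $F_1$.

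Apply Lemma \ref{lem:level} to $F_1$, with
\[
\theta_0=\rho/2,\quad\theta_{k+1}=\theta_k+a_k,
\]
where $a_k^2=6C_0n\eps\,2^{-k/2}$. By induction, $r(\theta_k)\le n2^{-k}$. So $r(\theta_k)=0$ for large $k$, which means that $\rho\le\theta_k$. Therefore
\[
\delta\le2\rho\le4\sum_{k\ge0}a_k\le26\sqrt{6C_0n\eps}.
\]

Now let the $L_k$ be Hermitian. The noise in Eq. \eqref{eq:U} is $-\imath\sum_kL_k\,dW_k$, where $W_k=\imath(A_k^\ast-A_k)$. These quadratures commute at all times. The Fock space can be identified with the $L^2$ space on which they act as independent Wiener processes; cf. \cite{KM87}. Then $U(t)$ is multiplication by a random unitary matrix, and operator norms are essential suprema. This matrix process has continuous paths and stationary independent increments.

Let $\mathcal{G}$ be the closure of the union of the supports of the laws of $U(t)$, $t\ge0$. It is a closed subsemigroup of the unitary group, hence a compact Lie group. Almost every path stays in $\mathcal{G}$, and so in its identity component. Therefore $\mathcal{G}$ is connected. Moreover, $\|[F,g^\ast Fg]\|\le\eps$ on $\mathcal{G}$, and $\delta=\sup_{g\in\mathcal{G}}\|g^\ast Fg-F\|$.

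Every element $g$ of a compact connected Lie group lies on a one-parameter subgroup, here of the form $e^{-\imath H't}$. The closed case, applied to $H'$, gives $\|g^\ast Fg-F\|^2\le Cn\eps$. $\blacksquare$

\bigskip
\noindent{\bf Appendix B.}

{\bf Proof of Lemma \ref{lem:refine}.} Each unit of old height will become a block. Each old marker will become a train of $\lambda$ new markers, which can carry height from one vertex to another within that block. Steps 1 and 2 describe trains, Step 3 defines the new graph, and Steps 4--6 simulate the old schedule.

\smallskip
{\it Step 1. Trains.} The new graph is obtained from a graph $\Sigma$ of maximum degree 3, specified in Step 3. Each node of $\Sigma$ is replaced by a \emph{column} of nine vertices, called slots. Six of them are \emph{lanes} and three are \emph{shelves}. Distinct slots are adjacent when their columns are equal or adjacent, so all degrees are at most $35=\Delta$. Changing the height of one slot changes each $b_i$ by at most $\Delta$.

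Whenever we work in one block, we count heights and the indices of $\mu_i,b_i,z_i$ from its lower end. Slots elsewhere may then have heights below $0$ or above $\lambda$. We use the following objects.
\begin{itemize}
\item A \emph{yard of level $i$} is a run of columns of degree 2 in $\Sigma$. They are alternately blank columns and \emph{bays}, the first and last being blank. Some shelves in the bays are \emph{raised} to height $i$. All other slots have height 0.
\item A \emph{trimmer} is a pair of bays with two raised shelves in total. It is \emph{joined} if these are in the same bay and \emph{split} otherwise. In a yard of level $i$, joining a trimmer lowers each of $b_0,\dots,b_{i-1}$ by 2.
\item \emph{Station $i$}, for $0\le i<\lambda$, is a yard of level $i$. Its front bay has three raised shelves, called the \emph{cart}, one of which carries $\mu_i$. Its other bays form $R$ split and $R$ joined trimmers. A station in this state is \emph{at rest}.
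\item The \emph{depot} is a yard of level $\lambda$. It has $2M_1\lambda$ \emph{stock bays}, each with at most one raised shelf, and $2M_2\lambda$ trimmers. The absolute constants $M_1,M_2$ are fixed in Step 6.
\item A \emph{train} consists of the depot and the stations $\lambda-1,\dots,0$, consecutively from front to rear.
\end{itemize}

For $1\le i\le\lambda$, call a position \emph{$i$-ready} if stations $i-1,\dots,0$ are at rest and no slot outside them has a height strictly between $0$ and $i$. In such a position, $b_{k-1}-b_k$ for $0<k<i$ is the number of edges leaving the raised shelves of station $k$. This number is the same whenever the station is at rest. The initial position will be $\lambda$-ready. Consequently,
\begin{equation}
z_0=\dots=z_{i-1}\tag{B.1}\label{eq:z}
\end{equation}
in every $i$-ready position.

An \emph{$i$-track} is a path of distinct columns, ordered from front to rear, which ends with stations $i-1,\dots,0$.

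\smallskip
{\it Step 2. Transfers.} We prove the following statement for $1\le i\le\lambda$.

\smallskip
\noindent$\mathbf{T}(i)$. {\it Let the position be $i$-ready. Let $v$ and $v'$ be unmarked slots of heights $i$ and $0$, lying on an $i$-track in front of station $i-1$. Let $x$ be the foremost of their columns. Call a lane free if it has height $0$ and is not $v'$. Assume that:

(a) all lanes of the track behind $x$ are free, except for at most three in the column directly behind $x$;

(b) $|z_0|\le R$, both in this position and with the heights of $v$ and $v'$ exchanged.

Then a sequence of moves exchanges these heights, restores all other heights, and leaves stations $i-1,\dots,0$ at rest. It uses only the markers $\mu_0,\dots,\mu_{i-1}$ and slots of the track, and it keeps $|z_k|\le B$ for $0\le k<i$.}

\smallskip
We derive $\mathbf{T}(i+1)$ from $\mathbf{T}(i)$. For $i=0$, every call of $\mathbf{T}(0)$ below exchanges two zero heights and needs no move, and the trimming is omitted. So let $v$ have height $i+1$, under the hypotheses of $\mathbf{T}(i+1)$. The cart of station $i$ is \emph{loaded} if one of its unmarked slots has height $i+1$. A \emph{visit} to a slot $y\in\{v,v'\}$ starts from an $i$-ready position with $|z_0|\le R$ (there is no such requirement if $i=0$), and it has four stages.

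1. Join or split trimmers of station $i$, by $\mathbf{T}(i)$, until $|z_0|\le1$. At most $R$ of them are needed. Each call decreases $|z_0|$, and all lanes behind it are free.

2. Walk the cart through free lanes to the column directly behind $y$. By (a), three such lanes are available in every column on the way. One step of the walk goes as follows. Transfer an unmarked cart slot of height $i$ to the next column by $\mathbf{T}(i)$. If the cart is loaded, pass the extra unit to the new slot by (M2). Transfer the other unmarked slot by $\mathbf{T}(i)$, and pass $\mu_i$ to its new place by (M1). Finally, transfer the slot that $\mu_i$ has left.

3. Use (M2) to move one unit of height from $y$ to the cart, or from the loaded cart to $y$.

4. Walk the cart back to its shelves by steps of the same kind, and undo stage 1.

We check the calls of $\mathbf{T}(i)$ during the walks. The position is $i$-ready at each call. Its two columns are adjacent and lie behind $x$. So the only non-free lanes behind the front one are among the three that the cart uses in the rear one, and (a) holds. Before and after each call, the set $\{h>0\}$ differs in at most six slots from what it was after stage 1. Hence $|z_0|\le1+6\Delta=R$, and (b) holds. The trimming is what keeps these deviations from adding up along the recursion.

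Now proceed as in the Tower of Hanoi. Visit $v$ and load its top unit. Exchange the heights $i$ and $0$ of $v$ and $v'$ by $\mathbf{T}(i)$. Then visit $v'$ and unload. A complete visit does not alter the sets $\{h>k\}$ for $k<i$. So hypothesis (b) of $\mathbf{T}(i+1)$ supplies the bounds needed for the middle call and for both visits, and hypothesis (a) carries over to the middle call. Throughout, $\{h>i\}$ differs from its starting state in at most two slots. By Eq. \eqref{eq:z}, $|z_i|\le R$ at the start, so $|z_i|\le R+2\Delta=B$. This proves $\mathbf{T}(i+1)$.

\smallskip
{\it Step 3. The new graph.} Bars denote quantities of the old schedule. Replace each old vertex $v$ by an oriented cycle $C_v$ of $(M-\deg v)\lambda$ nodes. Replace each old edge $uv$ by a path of $2\lambda$ further nodes, called a \emph{rope}, whose ends are joined to $C_u$ and $C_v$. On each cycle, attach the ropes at distinct nodes chosen among $\Delta$ consecutive ones. This defines $\Sigma$. It has $M\lambda N$ nodes, so the new graph has $9M\lambda N$ vertices.

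A train has $O(\lambda)$ columns. Choose the absolute constant $M$ so large that a train fits on a fixed arc of each cycle which avoids the attachments. A train on this arc faces in the direction of the orientation.

An old position defines a function $\eta$ on the nodes. On $C_v$ put $\eta=\bar h(v)$. If an edge $uv$ has heights $\bar h(u)\le\bar h(v)$ in the block $[k\lambda,(k+1)\lambda]$, let the value at the $p$th node of its rope, counted from $C_u$, be the median of
\[
\bar h(u),\quad k\lambda+p-1,\quad\bar h(v).
\]
Then $\eta$ differs by at most 1 on adjacent nodes, and each end node of a rope has the value of the adjoining cycle.

Fix $j$, and let $r$ be its remainder modulo $\lambda$. If $\bar h(u)\le j<\bar h(v)$, the nodes of the rope with $\eta\le j$ are exactly the $r+1$ nodes nearest to $C_u$. It follows that $\bar b_j$ edges of $\Sigma$ leave $\{\eta>j\}$, and that
\begin{equation}
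|\{\eta>j\}|=M\lambda|\{\bar h>j\}|+(\lambda-1-r)\bar b_j.\tag{B.2}\label{eq:count}
\end{equation}
Moves preserve $|\{\bar h>j\}|$. By (S2), the number \eqref{eq:count} stays within $B\lambda$ of its initial value.

A new position \emph{represents} the old one if the following hold. For each $j$, the cycle of the vertex marked by $\bar\mu_j$ carries a train for the block $[j\lambda,(j+1)\lambda]$, with all stations at rest. Outside the trains, every slot has absolute height $\lambda\eta$. All the new deviations $z_i$ have modulus at most 1.

We start by representing the first old position, with half of the stock bays of each depot filled and half of its trimmers split. We then simulate the old moves in turn. A move that involves $\bar\mu_j$ is simulated inside the block $[j\lambda,(j+1)\lambda]$. Let $u$ be the old vertex which carries $\bar\mu_j$.

\smallskip
{\it Step 4. Simulation of (M1).} Suppose that $\bar\mu_j$ passes from $u$ to $v$. Then $\eta=j$ on $C_u$, on $C_v$ and on the rope between them, and $C_v$ carries no train. Use the path which runs forward from the rear of the train along $C_u$, through the rope, and forward along $C_v$ to the front of its fixed arc.

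Move the bays to their new places one at a time, starting from the front. For a bay of level $i$, transfer each raised shelf by $\mathbf{T}(i)$, or walk it as in Step 2 if it is a cart. Stations $i-1,\dots,0$ are still at rest behind it, so the position is $i$-ready and (a) holds. A bay contributes equally to each $b_k$ in its old and new places. Hence all deviations have modulus at most 1 whenever a bay has been completed. Before and after each call, $\{h>0\}$ differs from such a state in at most six slots, so (b) holds. The final position represents the next old one.

\smallskip
{\it Step 5. Simulation of (M2).} Suppose that $v$ rises from $j$ to $j+1$ and $v'$ falls from $j+1$ to $j$. Both are unmarked neighbors of $u$, so their cycles carry no trains. Let $X$ and $X'$ be the sets of nodes where $\eta$ rises and falls. By Step 3, these changes are between $j$ and $j+1$. The set $X$ consists of $C_v$ and a proper initial segment of every rope at $v$, and similarly for $X'$. If $v$ and $v'$ are adjacent, their segments on the common rope have $r+1\le\lambda$ nodes each and are disjoint.

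List $X$ in the following order. First take the segments on the ropes other than $uv$, each from its far end towards $C_v$. Then go once around $C_v$, ending where the rope $uv$ is attached. Last take the segment on $uv$, moving away from $C_v$. List $X'$ in the reverse of the analogous order. List the slots of both sets column by column.

Alternately lower the next slot of $X'$ and raise the next slot of $X$. When one list ends, finish the other. Each operation is a call of $\mathbf{T}(\lambda)$ whose second slot is a shelf of an empty or a filled stock bay, respectively. After each operation, join or split trimmers of the depot by $\mathbf{T}(\lambda)$ until $|z_0|\le1$.

By the choice of the lists, the current column is the front of a $\lambda$-track in whose other columns all lanes have height 0. This gives (a). An operation changes $z_0$ by at most $2\Delta$, and trimming decreases $|z_0|$. This gives (b). The final position represents the next old one, provided that the depot is large enough.

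\smallskip
{\it Step 6. Capacity of the depot and conclusion.} By Eq. \eqref{eq:count}, in representing positions the number of slots of height at least $\lambda$ outside the train is within $9B\lambda$ of its initial value. During Step 5 it stays, up to 1, between its values before and after that step. So the required stock deviates by at most $9B\lambda+1$ from its initial size, and $M_1=10B$ suffices.

In a representing position, the edges outside the train contribute $81\bar b_j$ to $b_0$. At any stage of Step 5, the slots already changed in $X\cup X'$ form at most $2(\Delta+1)$ arcs of full columns and two partial columns. The number of edges leaving this set is bounded by an absolute constant. Thus the edges outside the train contribute $O(1)$ to $z_0$, while the stock contributes at most $\Delta M_1\lambda$ in modulus. Each trimmer compensates 2, so an absolute constant $M_2$ suffices. Neither $M_1$ nor $M_2$ depends on $M$.

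Condition (S1) holds in representing positions, because $\eta$ differs by at most 1 on adjacent nodes and each train lies in one block. During a simulation, only slots on the tracks change, and they stay in the current block. Every node adjacent to a track has $\eta\in\{j,j+1\}$. Indeed, a node outside $X\cup X'$ with a neighbor in this set has a value within 1 of both $j$ and $j+1$. For the other track nodes, recall that the end nodes of a rope have the values of the adjoining cycles. No other train meets these neighboring nodes. Hence (S1) holds throughout.

Condition (S2) follows from Step 2 in the current block, and the deviations of the other blocks do not change. Finally, if $v$ is the vertex in (S3) for the old schedule, any lane on $C_v$ starts at absolute height $0$ and ends at $\lambda m$. We have obtained a schedule of range $\lambda m$, and the lemma holds with $c=9M$. $\blacksquare$

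\end{document}
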